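# The Exact Price of Anarchy under Nonnegative Monotone Costs of Given Degree and Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case ratio between the total costs of user-optimal and system-optimal solutions for non-separable, nonlinear and asymmetric cost functions. The costs are assumed to be nonnegative and monotone on the nonnegative orthant, to have degree of growth at most $d$, and to have Jacobian asymmetry at most $c$. The worst case has a closed form for every $c$ and $d$, and it is attained on two parallel arcs. It rises from Roughgarden's bound at $c=1$ to $(d+1)^{d+1}/d^d$ when the asymmetry is unrestricted. For fixed finite $c$ and large $d$ it is asymptotic to $c^2d/\ln d$. Polynomials with nonnegative coefficients attain it up to a factor $1-O(1/\ln d)$, uniformly in $c$. We do not assume Jacobian similarity, which Perakis's nonlinear bound requires and which standard travel time functions violate.

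**Keywords:** Price of Anarchy, Traffic Equilibrium, Variational Inequalities, Asymmetric Costs.

## 1 Introduction

The price of anarchy, introduced by Koutsoupias and Papadimitriou [7], measures how much a system loses when its users optimize for themselves. In traffic networks it is well understood if the cost of an arc depends only on that arc's flow. Roughgarden and Tardos [12] showed that it is $4/3$ for affine costs. Roughgarden [10] showed that for polynomials of degree $d$ with nonnegative coefficients it is
$$\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1}\sim \frac{d}{\ln d}.\tag{1}$$
Correa, Schulz and Stier-Moses [2] obtained the same bound from a growth condition alone.

Arcs interact, however, and usually not symmetrically. Chau and Sim [1] treated non-separable costs with a symmetric Jacobian. Perakis [9] initiated the study of the asymmetric case, using a constant $c\ge1$ that goes back to Hammond [5]. For affine costs she proved the bound $4/(4-c^2)$ if $c^2\le2$, and $c^2$ otherwise. For nonlinear costs she assumed *Jacobian similarity*: the quadratic forms of the Jacobians at any two flows agree within a factor $A$. Her bound grows like $c^2A^2$. Han, Sun and Ang [6] refined such bounds with a third parameter.

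Correa, Schulz and Stier-Moses [3] bounded the price of anarchy of non-separable costs by $1/(1-\beta)$, where $\beta$ is a supremum over the class of costs. They noted that $\beta\le1$ for monotone costs. Lazar, Coogan and Pedarsani [8] analyzed a special non-monotone family arising in mixed autonomy, with a different notion of asymmetry.

These results leave open how the loss depends on the degree when costs are asymmetric. Jacobian similarity does not settle this question. For the standard quartic travel time, $A$ is infinite as soon as an arc can be either empty or used. In this paper we answer the question for nonnegative costs that are monotone on the whole orthant. Our contributions are the following.

1. We find the **exact price of anarchy** for costs of degree at most $d$ and asymmetry at most $c$. Let $p\le q$ be the roots of $\nu^2-(d+1)\nu+d(1-1/c^2)=0$, and let
$$H(c,d)=\frac{(d+1)^{d+1}}{p^p\,q^q},\qquad \beta(c,d)=\frac{d}{(p^p\,q^q)^{1/d}},\tag{2}$$
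with $0^0=1$. The worst case is
$$R(c,d)=\begin{cases}\dfrac1{1-\beta(c,d)}&\text{if }H(c,d)\le d+1,\\[2mm] H(c,d)&\text{if }H(c,d)>d+1.\end{cases}\tag{3}$$
It is attained on two parallel arcs.

2. We show that **no bound on the asymmetry is needed** for a finite answer. For monotone polynomial costs of degree at most $d$ with nonnegative coefficients, the worst case is exactly $(d+1)^{d+1}/d^d$.

3. We show that **polynomials with nonnegative coefficients** attain $R(c,d)$ up to a factor $1-O(1/\ln d)$, uniformly in $c$. As $d\to\infty$, their price of anarchy is asymptotic to
$$\begin{cases}c^2\,d/\ln d&\text{if }c^2\le\ln d,\\ e\,d^{\,1-1/c^2}&\text{if }c^2\ge \ln d.\end{cases}$$
Thus Perakis's factor $c^2$ and Roughgarden's factor $d/\ln d$ multiply until their product reaches $d$.

4. We find the exact worst case when $c$ and $d$ are replaced by a **single measure** $D$, the size of the marginal cost tolls. It is asymptotic to $D/\ln D$.

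The upper bounds use the matrix inequality behind the proofs in [9]. There it is applied at one mean value point, so Jacobians at different flows must be compared. We apply it at every point of a curved path between two flows, and no comparison is needed.

Section 2 describes the model and an application. Section 3 proves (3). Section 4 treats polynomials, and Section 5 treats the measure $D$. Section 6 concludes.

## 2 The Model and an Application

### 2.1 The Equilibrium Problem

A *cost function* is a continuous map $F:\mathbb R^n_+\to\mathbb R^n_+$ that is continuously differentiable on $\mathbb R^n_+\setminus\{0\}$. Its Jacobian $\nabla F$ has entries $\partial F_i/\partial x_j$. We write $G\succeq0$ if $v^TGv\ge0$ for all $v$, and call $F$ *monotone* if $\nabla F(x)\succeq0$ for all nonzero $x\ge0$. The total cost is $Z(x)=F(x)^Tx$.

Let $K\subseteq\mathbb R^n_+$ be any feasible set. A user-optimal solution is a point $x_u\in K$ with
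$$F(x_u)^T(y-x_u)\ge0\quad\text{for all }y\in K.\tag{4}$$
When $K$ is the set of arc flows of a multicommodity network, (4) is Wardrop's principle [14] in the form given by Smith [13] and Dafermos [4].

Put $Z_u=Z(x_u)$ and $Z_s=\inf_K Z$. The *price of anarchy* of a class of cost functions is the least $R$ such that $Z_u\le RZ_s$ for every $F$ in the class, every $K$ and every solution of (4).

### 2.2 Two-Way Streets

Suppose that each arc $a$ has an opposite arc $a'$ with the same free-flow time $t_a$ and capacity $C_a$, and that
$$F_a(x)=t_a\Bigl(1+0.15\bigl((x_a+\tfrac12x_{a'})/C_a\bigr)^4\Bigr).\tag{5}$$
This is the usual quartic travel time with interference from oncoming traffic. Its Jacobian is asymmetric whenever the two directions carry different flows. The block of an empty street is zero, so Jacobian similarity fails. We show in Section 3.3 that $Z_u\le4.56\,Z_s$ for these costs, in every network and at every demand.

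## 3 A Bound for Nonlinear and Asymmetric Cost Functions

### 3.1 Measures of Asymmetry and Nonlinearity

For $G\succeq0$, let $S=(G+G^T)/2$ and $\|v\|_S=(v^TGv)^{1/2}$.

**Definition 1** *A matrix $G\succeq0$ has asymmetry at most $c$, where $1\le c<\infty$, if*
$$|u^TGv|\le c\,\|u\|_S\|v\|_S\quad\text{for all }u,v.\tag{6}$$
*Every $G\succeq0$ has asymmetry at most $\infty$.*

If $S$ is positive definite, the least such $c$ is $\|S^{-1/2}GS^{-1/2}\|$, which is the constant of [5, 9]. Property (6) is preserved by sums, by positive multiples, and by the substitution $G\mapsto B^TGB$.

**Definition 2** *A cost function has degree at most $d$, for real $d>0$, if $\nabla F(x)x\le dF(x)$ componentwise. Equivalently, $F(\lambda x)\le\lambda^dF(x)$ for all $\lambda\ge1$.*

Polynomials of degree at most $d$ with nonnegative coefficients satisfy this condition. For separable costs it is the growth condition of [2]. We write $\mathcal F(c,d)$ for the class of monotone cost functions, in any dimension, that have degree at most $d$ and whose Jacobians all have asymmetry at most $c$.

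Throughout, $\varepsilon=1/c^2$. The quadratic defining $p$ and $q$ equals $-d\varepsilon$ at both $1$ and $d$. Hence $0\le p\le\min(1,d)$ and $q\ge\max(1,d)$. Put
$$k=1-p,\qquad l=q-1,\qquad \Delta=q-p=k+l.$$
From $p+q=d+1$ and $pq=d(1-\varepsilon)$ we get
$$kl=d\varepsilon,\qquad q=d+k,\qquad p\Delta=l+dk-2kl.\tag{7}$$
If $1<c<\infty$, then $p$, $k$ and $l$ are positive. By (2),
$$\beta=\frac d{d+1}\Bigl(\frac H{d+1}\Bigr)^{1/d}.\tag{8}$$

### 3.2 The Bound

The main step bounds the parameter $\beta$ of [3] for the class $\mathcal F(c,d)$.

**Theorem 1** *Let $1\le c\le\infty$, $d>0$ and $F\in\mathcal F(c,d)$. Then for all $x,y\in\mathbb R^n_+$,*
$$F(x)^Ty\le\beta(c,d)\,Z(x)+Z(y).$$

**Proof:** By continuity we may assume $x,y\ne0$. For $0\le\tau\le1$ define
$$N=q-l\tau,\qquad L=q-\Delta\tau=N-k\tau,\qquad \rho=\Bigl[\frac Nq\Bigl(\frac Lq\Bigr)^{-p}\Bigr]^{1/d}.$$
Here $N\ge1$. Also $L>0$, except when $p=0$ and $\tau=1$; for $p=0$ the factor $(L/q)^{-p}$ is taken to be $1$. Thus $\rho$ is positive and continuous, with $\rho(0)=1$ and $\rho(1)=1/\kappa$, where $\kappa=(p^pq^k)^{1/d}$. Define
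$$\omega=(1-\tau)x+\tau\kappa y,\qquad z=\rho\,\omega,\qquad m=\kappa y-\Bigl(1-\frac kN\Bigr)x.\tag{9}$$
The path $z$ runs from $x$ to $y$ in $\mathbb R^n_+\setminus\{0\}$. We show that $V(\tau)=m^TF(z)$ is nondecreasing.

Let $\tau<1$. From (9) we have $\omega-\tau m=(L/N)x$ and $\omega'=m-(k/N)x$. Therefore
$$x=\frac NL(\omega-\tau m),\qquad L\omega'=Nm-k\omega.\tag{10}$$
By (7),
$$m'=\frac{d\varepsilon}{N^2}\,x,\qquad NL\frac{\rho'}\rho=\frac{p\Delta N-lL}{d}=(k-2\varepsilon)N+\varepsilon\tau.\tag{11}$$
Write $G=\nabla F(z)$. Since $x\ge0$, Definition 2 gives $d\,x^TF(z)\ge x^TGz$. Hence
$$V'=m^TGz'+\frac{d\varepsilon}{N^2}x^TF(z)\ge m^TGz'+\frac{\varepsilon}{N^2}x^TGz.$$
Multiplying by $NL/\rho$, we obtain
$$\begin{aligned}
\frac{NL}\rho V'&\ge N\,m^TG(Nm-k\omega)+NL\frac{\rho'}\rho\,m^TG\omega+\varepsilon(\omega-\tau m)^TG\omega&&\text{(from (10))}\\
&=N^2\,m^TGm-2\varepsilon N\,m^TG\omega+\varepsilon\,\omega^TG\omega&&\text{(from (11))}\\
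&\ge\bigl(N\|m\|_S-\sqrt\varepsilon\,\|\omega\|_S\bigr)^2\ \ge\ 0&&\text{(Definition 1).}
\end{aligned}$$
Thus $V(0)\le V(1)$, which reads
$$\kappa F(x)^Ty-\frac dq Z(x)\le\kappa Z(y)-p\,F(y)^Tx.$$
Since $F(y)^Tx\ge0$ and $d/(q\kappa)=\beta$, the theorem follows. □

**Theorem 2** *For all $1\le c\le\infty$ and $d>0$, the price of anarchy of $\mathcal F(c,d)$ equals the number $R(c,d)$ in (3). It is attained on two parallel arcs.*

**Proof of the upper bound:** Let $y\in K$ and $\lambda\ge1$. By (4), Theorem 1 and Definition 2,
$$\lambda Z_u\le F(x_u)^T(\lambda y)\le\beta Z_u+Z(\lambda y)\le\beta Z_u+\lambda^{d+1}Z(y).\tag{12}$$
If $H\le d+1$, then $\beta<1$ by (8), and we take $\lambda=1$. Otherwise we take $\lambda=\beta(d+1)/d$. By (8), $\lambda>1$ and $\lambda^{d+1}/(\lambda-\beta)=(d+1)\lambda^d=H$. □

This last step is the standard smoothness argument [3, 11]. The matching lower bound is proved in Section 3.3. Three special cases connect the theorem to earlier work.

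**(a) Symmetric costs.** For $c=1$ we have $p=0$ and $q=d+1$, and (3) becomes (1).

**(b) Arbitrary monotone costs.** For $c=\infty$ we have $\{p,q\}=\{1,d\}$, so $\beta=1$, as in [3]. The expression $1/(1-\beta)$ is infinite, but $R(\infty,d)=(d+1)^{d+1}/d^d$. In particular, nonnegative monotone affine costs satisfy $Z_u\le4Z_s$ however asymmetric they are. For moderate $c$, the affine bound of [9] can be smaller than $R(c,1)$, because $\mathcal F(c,1)$ also contains nonlinear maps.

**(c) Quartic costs.** For $d=4$ the values, rounded, are as follows.

| $c^2$ | 1 | 1.5 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $R(c,4)$ | 2.15 | 3.36 | 4.46 | 7.54 | 10.12 | 12.21 |

### 3.3 Tightness of the Bound

We begin with a test for (6) in two dimensions.

**Lemma 1** *Let $1<c<\infty$. A $2\times2$ matrix $G$ with $G_{11}>0$ and $(G_{12}-G_{21})^2\le4(1-\varepsilon)\det G$ is positive semidefinite and has asymmetry at most $c$.*

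**Proof:** Put $j=(G_{12}-G_{21})/2$. Since $\det G=\det S+j^2$, the hypothesis says that $j^2\le(c^2-1)\det S$. Hence $\det S\ge0$ and $S\succeq0$. With $\delta=u_1v_2-u_2v_1$,
$$u^TGv=u^TSv+j\delta,\qquad (u^TSv)^2+\delta^2\det S=\|u\|_S^2\|v\|_S^2.$$
Cauchy's inequality now gives (6). □

**Example:** For the costs (5), the Jacobian block of a nonempty street is a positive multiple of
$$\begin{pmatrix}X&X/2\\ Y/2&Y\end{pmatrix},\qquad X=(x_a+\tfrac12x_{a'})^3,\quad Y=(x_{a'}+\tfrac12x_a)^3.$$
Since $1/8\le X/Y\le8$,
$$\frac{(G_{12}-G_{21})^2}{4\det G}=\frac{(X-Y)^2}{12XY}\le\frac{49}{96}.$$
So Lemma 1 applies with $c^2=96/47$, for which $R(c,4)<4.56$.

The next lemma produces asymmetric maps from functions of one variable. We call $F$ *homogeneous of degree $d$* if $F(\lambda x)=\lambda^dF(x)$ for all $\lambda\ge0$.

**Lemma 2** *Let $1<c<\infty$, and let $\varphi\in C^2[0,1]$ be positive with*
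$$k\,\varphi'^2+p\,\varphi\varphi''\le0.\tag{13}$$
*With $r=x_1+x_2$ and $t=x_2/r$, define*
$$F_1=r^d\Bigl(\varphi(t)+\frac{t\,\varphi'(t)}\Delta\Bigr),\qquad F_2=r^d\Bigl(\varphi(t)-\frac{(1-t)\varphi'(t)}\Delta\Bigr).\tag{14}$$
*Then $F$ is homogeneous of degree $d$. Its Jacobians on $\mathbb R^2_+\setminus\{0\}$ are positive semidefinite and have asymmetry at most $c$.*

**Proof:** By homogeneity it suffices to consider $x=(1-t,t)$. Let $w=(-1,1)$. Then $x^TF=\varphi$ and $w^TF=-\varphi'/\Delta$. Differentiate these two identities in $t$, and use Euler's identity $\nabla F(x)x=dF(x)$. This gives the matrix of the form $u^T\nabla F(x)v$ in the basis $(x,w)$:
$$G=\begin{pmatrix}d\varphi&(1+1/\Delta)\varphi'\\ -d\varphi'/\Delta&-\varphi''/\Delta\end{pmatrix}.$$
Since $\Delta+d+1=2q$, we have $G_{12}-G_{21}=2q\varphi'/\Delta$. By (13),
$$\det G\ge\frac{d\varphi'^2}{\Delta^2}\Bigl(\frac{k\Delta}p+\Delta+1\Bigr)=\frac{dq\,\varphi'^2}{p\Delta^2}.$$
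As $1-\varepsilon=pq/d$, Lemma 1 applies. □

We turn such maps into networks by adding a constant cost, as in Pigou's example. For $h>0$ let
$$\Pi_d(h)=\Bigl[\min_{0<\tau\le1}\bigl(1-\tau+\tau^{d+1}/h\bigr)\Bigr]^{-1}=\begin{cases}\Bigl(1-\frac d{d+1}\bigl(\frac h{d+1}\bigr)^{1/d}\Bigr)^{-1}&\text{if }h\le d+1,\\ h&\text{if }h\ge d+1.\end{cases}$$
This function is increasing, and $\Pi_d(H)=R(c,d)$ by (8). With $e_1,e_2$ the unit vectors, put
$$h(F)=\frac{F_2(e_1)^{d+1}}{F_1(e_1)^d\,F_2(e_2)}.$$

**Lemma 3** *Let $F\in\mathcal F(c,d)$ be homogeneous of degree $d$ on $\mathbb R^2_+$, with $F_1(e_1)$, $F_2(e_1)$ and $F_2(e_2)$ positive. Then there is an instance on two parallel arcs, with cost function in $\mathcal F(c,d)$, for which $Z_u=1$ and $Z_s\le1/\Pi_d(h(F))$. If $F$ is a polynomial map with nonnegative coefficients, so is this cost function.*

**Proof:** Let $0<\tau\le1$ and $\sigma=\tau F_1(e_1)/F_2(e_1)$. Route one unit of flow with costs
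$$\tilde F_1(x)=\frac{F_1(x_1,\sigma x_2)}{F_1(e_1)},\qquad \tilde F_2(x)=\frac{\sigma F_2(x_1,\sigma x_2)}{F_1(e_1)}+1-\tau.\tag{15}$$
The Jacobian is a positive multiple of $B^T\nabla F\,B$ with $B=\operatorname{diag}(1,\sigma)$. Adding a nonnegative constant preserves Definition 2, so $\tilde F\in\mathcal F(c,d)$.

Since $\tilde F(e_1)=(1,1)$, the flow $e_1$ is an equilibrium of cost $1$. The flow $e_2$ costs $1-\tau+\tau^{d+1}/h(F)$. Choose $\tau$ to minimize this cost. □

**Proof of the lower bound in Theorem 2:** By Lemma 3 it suffices to find a homogeneous $F\in\mathcal F(c,d)$ with $h(F)=H(c,d)$. Again let $r=x_1+x_2$.

- Let $1<c<\infty$. The function $\varphi(t)=(q-\Delta t)^p$ satisfies (13) with equality, and (14) becomes
$$F(x)=(x_1+x_2)^{q-1}(qx_1+px_2)^{p-1}\bigl(qx_1,\ (d+1)x_1+px_2\bigr).$$
This map is nonnegative, with $F_1(e_1)=q^p$, $F_2(e_1)=(d+1)q^{p-1}$ and $F_2(e_2)=p^p$. Hence $h(F)=H$.

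- Let $c=1$. The map $F=(r^d,r^d)$ has a symmetric positive semidefinite Jacobian, and $h(F)=1=H$.

- Let $c=\infty$. Take $F=(x_1r^{d-1},\ x_1r^{d-1}+r^d/d)$. In the basis $(e_1,e_2-e_1)$, the form $u^T\nabla F\,v$ has matrix
$$\begin{pmatrix}r^{d-2}(dx_1+x_2)&-r^{d-1}\\ r^{d-1}&0\end{pmatrix}\succeq0.$$
Moreover, $h(F)=d(1+1/d)^{d+1}=H$. □

The same instances settle two related questions.

**Corollary 1**

*(i) The members of $\mathcal F(c,d)$ that are homogeneous of degree $d$ have price of anarchy exactly $H(c,d)$.*

*(ii) For $F\in\mathcal F(c,d)$, the equilibrium cost is at most the optimal cost of routing $1+\beta(c,d)$ times the demand. For $d\ge1$, no smaller factor has this property.*

**Proof:** (i) For homogeneous $F$, (12) holds for all $\lambda>0$, so we may always take $\lambda=\beta(d+1)/d$. Instance (15) with $\tau=1$ gives equality.

(ii) As in [3], take $\lambda=1+\beta$ in the first two inequalities of (12). For sharpness, note that $p^pq^q\ge d^d$ by convexity of $\nu\ln\nu$, so $\beta\le1\le d$. Hence $\tau=\beta(d+1)/(d(1+\beta))$ is at most $1$. In (15), with this $\tau$ and $h(F)=H$, the flow $(1+\beta)e_2$ costs exactly $1=Z_u$, by (8). Every smaller multiple of $e_2$ costs less. □

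**Remarks:**

1. For $d\ge1$ we may add $\delta(x_1,x_2+1)$ to (15) and let $\delta\downarrow0$. Thus $R(c,d)$ remains the supremum if the Jacobians are required to be positive definite.

2. Monotonicity cannot be dropped. On two parallel arcs with unit demand, $F=(x_1,\ x_1+\delta x_2)$ has $Z_u=1$ and $Z_s\le\delta$.

3. Nonnegativity cannot be dropped for any $c>1$. For finite $c$, take $\varphi=(1-t+\delta)^p$ in Lemma 2. As $\delta\downarrow0$, the cost $F_1(e_2)$ becomes negative and $h(F)\to\infty$. Then (15) with $\tau=1$ has $Z_u/Z_s\to\infty$.

## 4 A Bound for Polynomial Cost Functions

For $1<c<\infty$, the extremal maps of Section 3.3 are not polynomials. We now show that this matters little in high degree. For integer $d$, let $P(c,d)$ be the price of anarchy of the members of $\mathcal F(c,d)$ whose components are polynomials with nonnegative coefficients.

### 4.1 The Bound

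Define $\psi(u)=e^{1-u}$ for $0\le u\le1$, and $\psi(u)=1/u$ for $u\ge1$.

**Theorem 3** *For every integer $d\ge1$, we have $P(1,d)=R(1,d)$ and $P(\infty,d)=(d+1)^{d+1}/d^d$. As $d\to\infty$, uniformly in $1\le c\le\infty$ and with $u=(\ln d)/c^2$,*
$$\Bigl(1-O\Bigl(\frac1{\ln d}\Bigr)\Bigr)d\,\psi(u)\le P(c,d)\le R(c,d)\le\Bigl(1+O\Bigl(\frac{\ln d}d\Bigr)\Bigr)d\,\psi(u).$$

**Proof of the equalities and the upper bound:** The extremal maps for $c=1$ and $c=\infty$ are polynomials with nonnegative coefficients. This gives the two equalities.

Put $\gamma=1-\varepsilon$. Since $q\ge d$, we have $p\le\gamma$. The function $(e(d+1)/\nu)^\nu$ increases on $[0,d+1]$, and $\gamma^{-\gamma}\le e^{1-\gamma}$. Hence, for all real $d>0$,
$$H=\Bigl(\frac{d+1}p\Bigr)^p\Bigl(1+\frac pq\Bigr)^q\le\Bigl(\frac{e(d+1)}\gamma\Bigr)^\gamma\le e\,(d+1)^{1-\varepsilon}.\tag{16}$$
Here a factor with exponent zero is read as $1$. It follows that $R\le\Pi_d\bigl((d+1)e^{1-u}\bigr)$.

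If $u\le1$, the right side equals $(d+1)\psi(u)$. If $u>1$, its reciprocal is
$$1-\frac d{d+1}e^{-(u-1)/d}\ge1-\frac{d^2}{(d+1)(d+u-1)}\ge\frac{du}{(d+1)(d+u)}.$$
In both cases $R\le(d+1)(1+u/d)\psi(u)$, and $u\le\ln d$. □

### 4.2 Tightness of the Bound

We apply Lemma 2 to a truncated binomial series, raised by a constant that restores (13).

**Lemma 4** *For every integer $d\ge2$ and every $1\le c\le\infty$, there is a homogeneous polynomial map $F\in\mathcal F(c,d)$ of degree $d$ on $\mathbb R^2_+$, with nonnegative coefficients, such that*
$$h(F)\ge(d-1)\Bigl(1+\frac p{d+1}\Bigr)^{d+1}e^{-k(3+\ln d)}.\tag{17}$$

**Proof:** For $c=1$ and $c=\infty$, the maps of Section 3.3 satisfy (17). Let $1<c<\infty$. Write $(1-t)^p=1-\sum_{i\ge1}a_it^i$, where $a_1=p$ and $(i+1)a_{i+1}=(i-p)a_i$. All $a_i$ are positive. Define
$$T(t)=1-\sum_{i=1}^da_it^i,\qquad g=-T',\qquad W=\prod_{i=2}^d\Bigl(1-\frac pi\Bigr),\qquad b=(d-p)a_d=pkW.$$
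Comparing coefficients gives the first identity below, and differentiating it gives the second:
$$pT=(1-t)g+bt^d,\qquad kg=(1-t)g'+db\,t^{d-1}.\tag{18}$$
Evaluating both at $t=1$, together with the derivative of the second, gives
$$T(1)=kW,\qquad g(1)=dpW,\qquad g'(1)=\frac{d(d-1)b}{1+k}.$$
Let $C=(1+k)dW/(d-1)$ and $\varphi=T+C$. Then $\varphi>0$ on $[0,1]$. Define $F$ by (14).

*Asymmetry.* The polynomials $g$ and $g'$ have nonnegative coefficients and degree less than $d$. So $g(t)\le g(1)$ and $g'(t)\ge t^{d-1}g'(1)$ on $[0,1]$. By (18),
$$p\varphi g'-kg^2=(pC+bt^d)g'-db\,t^{d-1}g\ge t^{d-1}\bigl(pCg'(1)-db\,g(1)\bigr)=0.$$
This is (13), so Lemma 2 applies.

*Coefficients.* From (14),
$$F_1=\Bigl(\varphi(1)-\frac{g(1)}\Delta\Bigr)r^d+\sum_{i=1}^da_i\Bigl(1+\frac i\Delta\Bigr)r^{d-i}(r^i-x_2^i),$$
$$F_2=F_1+\frac1\Delta\sum_{i=1}^dia_i\,x_2^{i-1}r^{d-i+1}.$$
Since $\Delta\ge d-1$, we have $g(1)/\Delta\le C\le\varphi(1)$. Hence both polynomials have nonnegative coefficients in $x_1,x_2$.

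*The ratio.* We have $F_1(e_1)=1+C$ and $F_2(e_1)=1+C+p/\Delta\ge1+C+\eta$, where $\eta=p/(d+1)$. The function $(s+\eta)^{d+1}/s^d$ increases for $s\ge d\eta$, and $d\eta\le1$. Therefore $h(F)\ge(1+\eta)^{d+1}/F_2(e_2)$. Finally,
$$F_2(e_2)=kW+C\le\frac{(1+2k)\,dW}{d-1},\qquad dW=\prod_{i=1}^{d-1}\Bigl(1+\frac ki\Bigr)\le e^{k(1+\ln d)}.$$
Together with $1+2k\le e^{2k}$, these estimates give (17). □

**Proof of the lower bound in Theorem 3:** By (7), $k=d\varepsilon/l\le d\varepsilon/(d-1)$. Also,
$$(d+1)\ln\Bigl(1+\frac p{d+1}\Bigr)\ge1-k-\frac1{2(d+1)}.$$
So (17) gives $h(F)\ge d\,e^{1-v}$, where
$$v=\theta u+\frac2{d-1},\qquad \theta=\frac d{d-1}\Bigl(1+\frac4{\ln d}\Bigr).$$
Take $\tau=e^{-s/d}$ with $s=\max(v-1,0)$. Then
$$1-\tau+\frac{\tau^{d+1}}{h(F)}\le\frac{s+e^{v-1-s}}d=\frac1{d\,\psi(v)}.$$
By Lemma 3, $P(c,d)\ge d\,\psi(v)$. The function $\ln\psi$ is $1$-Lipschitz and $u\psi(u)$ is nondecreasing. Hence $\psi(v)\ge e^{-2/(d-1)}\psi(u)/\theta$, which completes the proof. □

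## 5 A Bound via Marginal Cost Tolls

### 5.1 A Measure of the Tolls

The vector $\nabla Z(x)-F(x)=\nabla F(x)^Tx$ lists the marginal cost tolls, that is, the costs that users impose on others. Measuring it directly explains why $c^2$ and $d$ appear as a product.

**Definition 3** *A monotone cost function has toll size at most $D$ if, for all nonzero $x\ge0$ and all $v\in\mathbb R^n$,*
$$\bigl(x^T\nabla F(x)v\bigr)^2\le D\,Z(x)\;v^T\nabla F(x)v.$$

For finite $c$, Definitions 1 and 2 show that every $F\in\mathcal F(c,d)$ has toll size at most $c^2d$.

### 5.2 The Bound

**Theorem 4** *For $D>0$, the price of anarchy of the monotone cost functions of toll size at most $D$ is exactly*
$$\max_{0<d\le D}H\bigl(\sqrt{D/d},\,d\bigr).$$
*This quantity is $(1+o(1))\,D/\ln D$ as $D\to\infty$.*

**Proof:** Each value $H(\sqrt{D/d},d)$ is a lower bound, by Corollary 1(i). We show that one of them is also an upper bound.

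Treat $d\in(0,D)$ as a free parameter. Set $\varepsilon=d/D$, and define $p,q,k,l,\Delta,N,L$ as before. For nonzero $x,y\ge0$, use (9) with the new choices
$$\rho=(L/q)^{(2\varepsilon-k)/\Delta},\qquad \kappa=1/\rho(1)=(p/q)^{(k-2\varepsilon)/\Delta}.$$
The identities (10) hold for any $\kappa$. Together with $(Nm)'=-l\omega'$, they give
$$v:=Lz'=\rho Nm-2\varepsilon z,\qquad \bigl(L^{-l/\Delta}Nm\bigr)'=kl\,L^{-1-l/\Delta}\,\omega.$$
Let $U=L^{-l/\Delta}N\,m^TF(z)$ and $G=\nabla F(z)$. Since $kl=\varepsilon^2D$, Definition 3 yields
$$\rho L^{1+l/\Delta}\,U'=\varepsilon^2D\,Z(z)+2\varepsilon\,z^TGv+v^TGv\ge0.$$
From $U(0)\le U(1)$ and $F(y)^Tx\ge0$ we get
$$F(x)^Ty\le\mu Z(x)+\lambda Z(y),\qquad \mu=\frac d{q\kappa},\quad\lambda=\frac{(q/p)^{l/\Delta}}q.$$
By continuity this holds for all $x,y\ge0$. By (7),
$$\lambda\mu^d=d^dq^{-(d+1)}(q/p)^p=\frac{d^d}{p^pq^q}.$$

As $d\downarrow0$, we have $p\to0$, $q\to1$ and $k-2\varepsilon\to1$, so $\kappa\to0$. As $d\uparrow D$, we have $p\to0$, $q\to D+1$ and $k-2\varepsilon\to-1$, so $\kappa\to\infty$. Hence $q\kappa=d+1$ for some $d\in(0,D)$. For this $d$ we have $\mu=d/(d+1)$, and (4) gives
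$$Z_u\le(d+1)\lambda Z_s=H\bigl(\sqrt{D/d},d\bigr)Z_s.$$

It remains to prove the asymptotic formula. The class contains $\mathcal F(1,\lfloor D\rfloor)$, so Theorem 3 gives the lower bound. For the upper bound, (16) gives $H\le e(d+1)^{1-d/D}$. This is $o(D/\ln D)$ if $d\le D/\ln^2D$. For larger $d$ it is at most
$$(1+o(1))\,e\,d\,\exp\bigl(-(1-o(1))\,d\ln D/D\bigr)\le(1+o(1))\frac D{\ln D}.\qquad\square$$

## 6 Conclusions

For nonnegative costs that are monotone on the orthant, the degree and the asymmetry determine the worst-case price of anarchy through formula (3). Asymmetry can raise it from order $d/\ln d$ to order $d$, and no further.

For the subclass of polynomials with nonnegative coefficients, we have found the exact value when $c=1$ or $c=\infty$, and the leading term as $d\to\infty$ for every $c$. We have not determined the exact value for that subclass when $d$ is fixed and $1<c<\infty$.
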